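# Unbounded Universal Kernels via a Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressivity of a kernel can be measured by the functions that its reproducing kernel Hilbert space (RKHS) approximates, or by the measures that it tells apart. Cribeiro-Ramallo, Kalinke, and Szabó recently proved that the two viewpoints agree even for unbounded kernels. For every $p\in[1,\infty)$, a kernel with a separable RKHS is $L_p$-universal exactly when it is integrally strictly positive definite on the finite signed measures with a finite first kernel moment. We give a short and elementary proof of this theorem. Dividing the RKHS by one weight function removes the unboundedness and both moment conditions at once, and what remains follows in a few lines from the Hahn–Banach theorem. The proof uses no integral operator, no $L_p$–$L_{p'}$ duality, and no Radon–Nikodym theorem. It also shows that separability is not needed.

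## 1 INTRODUCTION

A kernel method can only be as expressive as its RKHS (Aronszajn, 1950). One way to formalize this is through approximation, which leads to *universal* kernels (Steinwart, 2001; Carmeli et al., 2010). Another is through the separation of measures, which leads to *characteristic* and *integrally strictly positive definite* (i.s.p.d.) kernels (Fukumizu et al., 2008; Sriperumbudur et al., 2010). For bounded kernels, the links between these notions are classical (Fukumizu et al., 2009; Sriperumbudur et al., 2011).

Unbounded kernels, such as the exponential kernel and typical Stein kernels (Barp et al., 2024), bring moment conditions into play. In this setting $L_p$-universality is defined through probability measures with a finite $p$-th kernel moment, whereas the mean embedding asks only for a finite first moment. Despite this mismatch, Cribeiro-Ramallo, Kalinke, and Szabó (2026), henceforth CKS, showed that for a separable RKHS and every $p\in[1,\infty)$,

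$$K\text{ is }L_p\text{-universal}\iff K\text{ is i.s.p.d. on the finite signed measures with finite first moment.}\tag{$\ast$}$$

In particular, $L_p$-universality does not depend on $p$. This is the main theorem of their work, and it is the combination of their Theorems 7 and 8.

Their proof, the only one we know of, has two stages. The first translates denseness into the injectivity of an integral operator on $L_{p'}$ (Steinwart and Christmann, 2008, Theorem 4.26), and then into the i.s.p.d. property on a $p$-dependent family of measures $\mathcal A^p(K;\mathcal X)$. The second identifies this family by constructing a dominating measure and estimating its moment and an $L_{p'}$-norm. Our aim is to show that both stages can be bypassed.

Our **contributions** are the following.

(i) We prove $(\ast)$ by showing that the mismatch of moments disappears under a change of variables (Theorem 1). The argument is the same for all $p$, and it does not assume separability. Table 1 compares the two proofs.

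(ii) Our proof does not need $\mathcal A^p(K;\mathcal X)$, but the same change of variables identifies this family in a few lines (Theorem 2). Theorems 7 and 8 of CKS are therefore both recovered in full.

(iii) The $L_p$-universality of any kernel reduces to the classical i.s.p.d. property of one explicit bounded kernel (Corollary 3).

The idea is to take $w(x)=\max\{1,\sqrt{K(x,x)}\}$, divide functions by $w$, multiply signed measures by $w$, and multiply probability measures by $w^p$. Integrals and $L_p$-norms do not change. The functions of the RKHS become bounded, and each of the two moment conditions now says only that a measure is finite.

Section 2 fixes the notations, and Section 3 states the results and attributes the ingredients. The proofs are in Appendix A, their one auxiliary lemma is proved in Appendix B, and Appendix C states the textbook facts used. No result of CKS is used.

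**Table 1:** What the two proofs of $(\ast)$ rely on.

| | CKS | This paper |
|---|---|---|
| Intermediate results | Theorems 3, 7, 8; Lemmas B.5, B.7, B.8; Corollary B.6 | Lemma B.1 |
| Intermediate objects | $\mathrm{Abs}_{p'}(\mathbb P)$, $\mathcal A^p(K;\mathcal X)$, operators $S_K$ and $\imath_{\mathbb P}$ | $\mathcal H_K/w$ |
| Criterion for denseness | Steinwart and Christmann (2008, Theorem 4.26) | Hahn–Banach |
| $L_p$–$L_{p'}$ duality, Radon–Nikodym theorem, Bochner integral | used | not used |
| Case distinction | $p=1$ and $p>1$ | none |
| Separable RKHS | assumed | not assumed |

## 2 NOTATIONS

The symbols and notions below follow CKS.

**General:** Let $(\mathcal X,\mathcal B)$ be a non-empty measurable space, for instance a topological space with its Borel $\sigma$-algebra. All functions are real-valued, and $\mathbf 1_A$ is the indicator of $A$. Throughout, $p\in[1,\infty)$, and $p'\in(1,\infty]$ satisfies $1/p+1/p'=1$.

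**Measures:** We write $\mathcal M_b(\mathcal X)$ for the finite signed measures and $|\mathbb F|$ for the total variation of $\mathbb F\in\mathcal M_b(\mathcal X)$. For an $|\mathbb F|$-integrable function $u$, the measure $u\mathbb F\in\mathcal M_b(\mathcal X)$ is $A\mapsto\int_Au\,\mathrm d\mathbb F$. It satisfies $|u\mathbb F|=|u|\,|\mathbb F|$ and $\int f\,\mathrm d(u\mathbb F)=\int fu\,\mathrm d\mathbb F$. We say that $\mathbb F$ *annihilates* a set of functions if each of them has $\mathbb F$-integral zero.

**Reproducing kernel Hilbert space:** Let $K:\mathcal X^2\to\mathbb R$ be a kernel with RKHS $\mathcal H_K$, so that $h(x)=\langle h,K(\cdot,x)\rangle_{\mathcal H_K}$ for $h\in\mathcal H_K$. We assume that $x\mapsto K(x,x)$ and all the functions $K(\cdot,y)$ are measurable, which holds for every Borel-measurable kernel. Each $h\in\mathcal H_K$ is then measurable, being the pointwise limit of a sequence of linear combinations of the $K(\cdot,y)$. By the Cauchy–Schwarz inequality,

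$$|h(x)|\le\|h\|_{\mathcal H_K}\,w(x),\qquad\text{where}\quad w(x):=\max\big\{1,\sqrt{K(x,x)}\big\}.\tag{1}$$

The signed measures with finite $p$-th kernel moment form the vector space

$$\mathcal P_b^p(K;\mathcal X)=\Big\{\mathbb F\in\mathcal M_b(\mathcal X):\int K(x,x)^{p/2}\,\mathrm d|\mathbb F|(x)<\infty\Big\}=\Big\{\mathbb F\in\mathcal M_b(\mathcal X):\int w^p\,\mathrm d|\mathbb F|<\infty\Big\}.$$

The set of probability measures in it is $\mathcal P_1^p(K;\mathcal X)$, and $\mathcal P_b(K;\mathcal X):=\mathcal P_b^1(K;\mathcal X)$.

For $\mathbb F\in\mathcal P_b(K;\mathcal X)$, the functional $h\mapsto\int h\,\mathrm d\mathbb F$ is bounded on $\mathcal H_K$ by (1). Its Riesz representer (Theorem C.1) is the *mean embedding* $\mu_K(\mathbb F)$:

$$\langle\mu_K(\mathbb F),h\rangle_{\mathcal H_K}=\int h\,\mathrm d\mathbb F\qquad(h\in\mathcal H_K).\tag{2}$$

This is the usual weak definition (Steinwart and Ziegel, 2021, Section 2). Whenever the Bochner integral $\int K(\cdot,x)\,\mathrm d\mathbb F(x)$ exists, it satisfies (2) and hence equals $\mu_K(\mathbb F)$. Using (2) first with $h=\mu_K(\mathbb F)$ and then with $h=K(\cdot,y)$ gives

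$$\|\mu_K(\mathbb F)\|_{\mathcal H_K}^2=\int\mu_K(\mathbb F)(y)\,\mathrm d\mathbb F(y)=\int\!\!\int K(x,y)\,\mathrm d\mathbb F(x)\,\mathrm d\mathbb F(y).\tag{3}$$

For $\mathscr F\subseteq\mathcal P_b(K;\mathcal X)$, the kernel $K$ is called

- *$\mathscr F$-i.s.p.d.* if (3) is positive for all $\mathbb F\in\mathscr F\setminus\{0\}$;
- *$\mathscr F$-characteristic* if $\mu_K$ is injective on $\mathscr F$;
- *$L_p$-universal* if $\mathcal H_K$ is dense in $L_p(\mathcal X,\mathbb P)$ for all $\mathbb P\in\mathcal P_1^p(K;\mathcal X)$. Its elements are $p$-integrable by (1).

The following family appears only in Theorem 2:

$$\mathcal A^p(K;\mathcal X)=\big\{g\mathbb P:\ \mathbb P\in\mathcal P_1^p(K;\mathcal X),\ g\in L_{p'}(\mathcal X,\mathbb P)\big\}.$$

## 3 RESULTS

In all statements, $K$ is a kernel as in Section 2. It may be unbounded, and $\mathcal H_K$ may be non-separable. We begin with the main theorem.

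**Theorem 1** (Characterization of $L_p$-universality; see Appendix A.1)**.** *For every $p\in[1,\infty)$, the following are equivalent:*

*(i) $K$ is $L_p$-universal;*

*(ii) $K$ is $\mathcal P_b(K;\mathcal X)$-i.s.p.d.;*

*(iii) $K$ is $\mathcal P_b(K;\mathcal X)$-characteristic.*

*In particular, if (i) holds for one $p\in[1,\infty)$, then it holds for all of them.*

The next statement recovers the formulation of CKS (Theorems 7 and 8).

**Theorem 2** (Formulation with $\mathcal A^p(K;\mathcal X)$; see Appendix A.2)**.** *For every $p\in[1,\infty)$, one has $\mathcal A^p(K;\mathcal X)=\mathcal P_b(K;\mathcal X)$. Hence $K$ is $L_p$-universal iff it is $\mathcal A^p(K;\mathcal X)$-i.s.p.d.*

The change of variables also lets one test an unbounded kernel with the existing criteria for bounded ones.

**Corollary 3** (Reduction to a bounded kernel; see Appendix A.3)**.** *For every $p\in[1,\infty)$, the kernel $K$ is $L_p$-universal iff the bounded kernel*

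$$k(x,y):=\frac{K(x,y)}{w(x)\,w(y)}$$

*is $\mathcal M_b(\mathcal X)$-i.s.p.d.*

**Remark 4.**

(a) **Relationship to existing results:** For separable $\mathcal H_K$, Theorem 1 is due to CKS, and so is the identity in Theorem 2. What we add is the proof, whose point is that one weight reduces both sides of $(\ast)$ to the bounded case simultaneously.

(b) **The bounded case:** Lemma B.1 is classical in substance. Its closest precursor for kernels is Fukumizu et al. (2009, Proposition 5): a bounded kernel is characteristic to the probability measures iff $\mathcal H_K+\mathbb R$ is dense in every $L_2(\mathcal X,\mathbb P)$. The direction (D)$\Rightarrow$(S) of the lemma is their argument. The converse is the standard Hahn–Banach argument for universality (Hornik, 1991; Sriperumbudur et al., 2011). Because our functions are bounded, we need only the opening step of the textbook proof of $L_p$–$L_{p'}$ duality (Folland, 1999, Theorem 6.15), and we write that step out.

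(c) **Earlier uses of weights:** Steinwart (2001) normalizes universal kernels on compact spaces, and Barp et al. (2024) use weights to construct bounded Stein kernels. Measures of the form $w^p\nu$ appear in polynomial approximation (Bakan, 2008). CKS themselves use the substitution $\mathbb F\mapsto w\mathbb F$ for one example, the exponential kernel (their Lemma B.9). The measure that our substitution produces in Appendix A.2 is the one they construct for their Theorem 8, up to a density bounded above and away from zero.

(d) **Example:** For $K(\mathbf x,\mathbf y)=e^{a\langle\mathbf x,\mathbf y\rangle}$ on $\mathbb R^d$ with $a>0$, we get $w(\mathbf x)=e^{a\|\mathbf x\|_2^2/2}$ and $k(\mathbf x,\mathbf y)=e^{-a\|\mathbf x-\mathbf y\|_2^2/2}$. This Gaussian kernel is $\mathcal M_b(\mathbb R^d)$-i.s.p.d. (Sriperumbudur et al., 2011). Corollary 3 thus gives the $L_p$-universality of the exponential kernel [CKS, Remark 9(c)].

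(e) **Higher moments:** For $r\in[1,\infty)$, the proof of Theorem 1 works unchanged with $w^r$ in place of $w$. It then shows that $K$ is $\mathcal P_b^r(K;\mathcal X)$-i.s.p.d. iff $\mathcal H_K$ is dense in $L_p(\mathcal X,\mathbb P)$ for all $\mathbb P\in\mathcal P_1^{pr}(K;\mathcal X)$.

---

# Supplementary Materials

## A PROOFS

### A.1 Proof of Theorem 1

Let $V:=\{h/w:h\in\mathcal H_K\}$. By (1), this is a vector space of bounded measurable functions. For such a space, Lemma B.1 below shows that the following two properties are equivalent:

- **(S)** No non-zero $\mathbb G\in\mathcal M_b(\mathcal X)$ annihilates $V$.
- **(D)** $V$ is dense in $L_p(\mathcal X,\nu)$ for every finite non-negative measure $\nu\neq0$.

We check that (ii) and (iii) restate (S), and that (i) restates (D).

**(ii) $\Leftrightarrow$ (iii) $\Leftrightarrow$ (S).** By (2), (3), and the linearity of $\mu_K$, both (ii) and (iii) say that no non-zero $\mathbb F\in\mathcal P_b(K;\mathcal X)$ annihilates $\mathcal H_K$. The map $\mathbb F\mapsto w\mathbb F$ is a linear bijection from $\mathcal P_b(K;\mathcal X)$ onto $\mathcal M_b(\mathcal X)$. Its inverse $\mathbb G\mapsto w^{-1}\mathbb G$ is well-defined because $w\ge1$. Since

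$$\int h\,\mathrm d\mathbb F=\int\frac hw\,\mathrm d(w\mathbb F),$$

$\mathbb F$ annihilates $\mathcal H_K$ iff $w\mathbb F$ annihilates $V$.

**(i) $\Leftrightarrow$ (D).** For $\mathbb P\in\mathcal P_1^p(K;\mathcal X)$, the measure $w^p\mathbb P$ is finite and non-zero. Conversely, every finite non-negative $\nu\ne0$ is a positive multiple of such a measure: take for $\mathbb P$ the normalization of $w^{-p}\nu$. A constant factor in the measure does not affect denseness. Since

$$\int|f|^p\,\mathrm d\mathbb P=\int\Big|\frac fw\Big|^p\,\mathrm d(w^p\mathbb P),$$

the map $f\mapsto f/w$ is an isometry from $L_p(\mathcal X,\mathbb P)$ onto $L_p(\mathcal X,w^p\mathbb P)$. It carries $\mathcal H_K$ onto $V$, so $\mathcal H_K$ is dense in the first space iff $V$ is dense in the second. $\square$

### A.2 Proof of Theorem 2

**($\subseteq$)** If $\mathbb P\in\mathcal P_1^p(K;\mathcal X)$ and $g\in L_{p'}(\mathcal X,\mathbb P)$, then $w\in L_p(\mathcal X,\mathbb P)$. Hölder's inequality gives $\int w\,\mathrm d|g\mathbb P|=\int w|g|\,\mathrm d\mathbb P<\infty$.

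**($\supseteq$)** For $\mathbb F=0$, take $g=0$ and any Dirac measure $\mathbb P$. For $\mathbb F\in\mathcal P_b(K;\mathcal X)\setminus\{0\}$, write $\mathbb F=s|\mathbb F|$ with a measurable $s:\mathcal X\to\{-1,1\}$ (Hahn decomposition). The correspondence in Appendix A.1, applied to the finite measure $\nu=w|\mathbb F|$, yields

$$\mathbb P=c^{-1}w^{1-p}|\mathbb F|\in\mathcal P_1^p(K;\mathcal X),$$

where $c\in(0,\infty)$ is the normalizing constant. Then $\mathbb F=g\mathbb P$ with $g=c\,s\,w^{p-1}$. If $p=1$, then $g$ is bounded. If $p>1$, then $|g|^{p'}=c^{p'}w^p$ is $\mathbb P$-integrable. In both cases $g\in L_{p'}(\mathcal X,\mathbb P)$.

The second claim now follows from Theorem 1. $\square$

### A.3 Proof of Corollary 3

The function $k$ is a kernel with feature map $x\mapsto K(\cdot,x)/w(x)$, whose values have norm at most $1$. For $\mathbb F\in\mathcal P_b(K;\mathcal X)$,

$$\int\!\!\int k\,\mathrm d(w\mathbb F)\,\mathrm d(w\mathbb F)=\int\!\!\int K\,\mathrm d\mathbb F\,\mathrm d\mathbb F.$$

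As $\mathbb F\mapsto w\mathbb F$ is a linear bijection onto $\mathcal M_b(\mathcal X)$, the kernel $k$ is $\mathcal M_b(\mathcal X)$-i.s.p.d. iff $K$ satisfies Theorem 1(ii). $\square$

## B AUXILIARY RESULT

**Lemma B.1** (Denseness and separation for bounded functions)**.** *Let $V$ be any vector space of bounded measurable functions on $\mathcal X$, and let $p\in[1,\infty)$. Then properties (S) and (D) of Appendix A.1 are equivalent.*

*Proof.* **(D) $\Rightarrow$ (S).** Suppose that $\mathbb G\ne0$ annihilates $V$. As $|\mathbb G|$ is finite, $f\mapsto\int f\,\mathrm d\mathbb G$ is continuous on $L_p(\mathcal X,|\mathbb G|)$ [Lemma C.3(a)]. It vanishes on the dense subspace $V$, and hence on every indicator $\mathbf 1_A$. Thus $\mathbb G=0$, a contradiction.

**(S) $\Rightarrow$ (D).** By the Hahn–Banach theorem (Theorem C.2), it suffices to show that a continuous linear functional $\Lambda$ on $L_p(\mathcal X,\nu)$ that vanishes on $V$ is zero. Put

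$$\mathbb G(A):=\Lambda(\mathbf 1_A)\qquad(A\in\mathcal B).$$

For pairwise disjoint $A_n\in\mathcal B$, the series $\sum_n\mathbf 1_{A_n}$ converges to $\mathbf 1_{\cup_nA_n}$ in $L_p(\mathcal X,\nu)$, because $\nu$ is finite and $p<\infty$. Hence $\mathbb G\in\mathcal M_b(\mathcal X)$.

The identity $\Lambda(f)=\int f\,\mathrm d\mathbb G$ holds for simple $f$ by linearity, and so for bounded measurable $f$ by uniform approximation [Lemma C.3(b)]. Therefore $\mathbb G$ annihilates $V$, and (S) gives $\mathbb G=0$. Thus $\Lambda$ vanishes on the simple functions. These are dense [Lemma C.3(c)], so $\Lambda=0$. $\square$

## C EXTERNAL RESULTS

Apart from basic integration theory (including the Hahn–Jordan decomposition and Hölder's inequality), the proofs use only the following facts.

**Theorem C.1** (Riesz; Folland, 1999, Theorem 5.25)**.** *Every bounded linear functional on a Hilbert space $\mathcal H$ has the form $\langle m,\cdot\rangle_{\mathcal H}$ for a unique $m\in\mathcal H$.*

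**Theorem C.2** (Hahn–Banach; Folland, 1999, Theorem 5.8)**.** *If a linear subspace of a normed space is not dense, then some non-zero continuous linear functional vanishes on it.*

**Lemma C.3** (Elementary facts on $L_p$; Folland, 1999, Theorem 2.10, Propositions 6.7 and 6.12)**.** *Let $\nu$ be a finite non-negative measure and $p\in[1,\infty)$.*

*(a) The inclusion $L_p(\mathcal X,\nu)\subseteq L_1(\mathcal X,\nu)$ is continuous.*

*(b) Every bounded measurable function is a uniform limit of simple functions.*

*(c) The simple functions are dense in $L_p(\mathcal X,\nu)$.*
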